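\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A direct proof of the Pareto limit for exponential dispersion models
with a logarithmic L\'{e}vy tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be an infinitely divisible probability on $[0,\infty)$, without
drift, whose L\'{e}vy measure satisfies $\nu((x,\infty))\sim-\ell\log x$ as
$x\rightarrow0$ for some $\ell>0$. Let $Y_t$ follow the exponential
dispersion model generated by $\mu$, with a fixed natural parameter and with
dispersion parameter $t$. Bar-Lev and Letac proved that $Y_t^{-t}$ converges
in distribution, as $t\rightarrow0$, to the Pareto law of index $\ell$. We
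give a short proof which needs no asymptotic analysis of a Laplace transform.
Cutting $\nu$ at $x$ writes $\mu^{\ast t}([0,x])$ as a product of two factors.
For $x=u^{-1/t}$ and $u>1$, the first tends to $u^{-\ell}$ by hypothesis and
the second tends to $1$ by Markov's inequality. The same factorization gives
explicit error bounds, which are worked out in examples.
\end{abstract}

\section{Introduction}

Let $\{Y_t:t>0\}$ be positive r.v.'s taken from an exponential dispersion
model (EDM), where $t$ is the dispersion parameter and the natural parameter
$\theta_0\geq0$ is fixed. Suppose that the generating probability is
infinitely divisible on $[0,\infty)$, has no drift, and has a L\'{e}vy measure
$\nu$ whose tail $G(x)=\nu((x,\infty))$ is equivalent to $-\ell\log x$ at
zero, with $\ell>0$. Bar-Lev and Letac (2010, Proposition 1) showed that
$P(Y_t^{-t}>u)\rightarrow\min(1,u^{-\ell})$ as $t\rightarrow0$ for all $u>0$,
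and that the Laplace transform (LT) of $Y_t$ at $u^{1/t}$ has the same limit.

Their proof goes from $G$ to the LT and then from the LT to the distribution.
It first finds the behavior of $\theta\int_0^\infty e^{-\theta x}G(x)dx$ for
large $\theta$, by splitting the integral and estimating the pieces. It then
checks that the hypothesis survives exponential tilting, and concludes with
the convergence criterion of Bar-Lev and Enis (1987). Bar-Lev, L\"{o}pker and
Stadje (2012, Theorem 3.1 and Section 4.3) gave a second proof, together with
a converse. They shorten the treatment of $\theta_0$, but estimate the same
integral and use the same criterion. Kella and L\"{o}pker (2012) obtained a
functional version through convergence of generators.

In this note we read the limit directly from the distribution function. The
r.v.\ $Y_t$ is a sum of jumps. It is at most $x$ exactly when no jump exceeds
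$x$ and the remaining jumps add up to at most $x$. The first event produces
the Pareto law, and Markov's inequality shows that the second has probability
close to $1$. The estimate of the Laplace integral and the return from LT's to
distributions both disappear, and the only integral to be computed is
$\int_0^x\log y\,dy$. The statement about LT's becomes a two-line consequence.

The tools are classical. Removing the large jumps and bounding the rest by a
moment inequality is a standard device (see, e.g., Pruitt, 1981). That a sum
with slowly varying tails is governed by its largest term goes back to Darling
(1952). For subordinators at small times this was established by Kevei and
Mason (2014), from whose theorem the Pareto limit could also be deduced.
Maller and Schindler (2018) use the largest jump to prove functional limit
theorems for slowly varying tails, under an additional almost sure hypothesis.
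Our last step uses the mixture of exponential laws of Bar-Lev and Enis (1987).
No result of these papers is assumed below. Our contribution is the
observation that one truncation, at the level $x$ itself, proves the whole
theorem.

Section 2 fixes the notation and contains the statement and its proof. Section
3 gives error bounds for the examples of Bar-Lev and Letac.

\section{Preliminaries and the main result}

Let $\rho$ be a positive measure on $(0,\infty)$ with
$\int\min(1,y)\rho(dy)<\infty$. Then
\begin{equation}
s\mapsto\exp\left(-\int_0^\infty(1-e^{-sy})\rho(dy)\right),\qquad s\geq0,
\label{LK}
\end{equation}
is the LT of a probability on $[0,\infty)$, the driftless infinitely divisible
law with L\'{e}vy measure $\rho$ (Feller, 1971, Section XIII.7). Three facts
can be read from (\ref{LK}). Adding L\'{e}vy measures corresponds to adding
independent r.v.'s. The mean of the law is $\int y\rho(dy)$. If $\rho$ has
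finite mass $\lambda$, the law is compound Poisson: it is that of a sum of a
Poisson$(\lambda)$ number of independent terms with law $\rho/\lambda$ (an
empty sum if $\lambda=0$).

Let $\mu$ be of type 1, that is, of the form (\ref{LK}) with an unbounded
L\'{e}vy measure $\nu$. Write $G(x)=\nu((x,\infty))$ and
$L(\theta)=\int e^{-\theta y}\mu(dy)$, and let $\mu_t=\mu^{\ast t}$ be the law
(\ref{LK}) with $\rho=t\nu$. Its LT is $L^t$, which vanishes at infinity since
$\nu$ is unbounded, so $\mu_t(\{0\})=0$. Fix $\theta_0$ with
$L(\theta_0)<\infty$; every $\theta_0\geq0$ qualifies. The member of the EDM
with parameters $(\theta_0,t)$ is the law
\begin{equation}
P(Y_t\in dy)=\frac{e^{-\theta_0y}}{L(\theta_0)^t}\,\mu_t(dy).  \label{EDM}
\end{equation}

\begin{proposition}[Bar-Lev and Letac]
Let $\mu$ be of type $1$, with $G(x)\sim-\ell\log x$ as $x\rightarrow0$ for
some $\ell>0$, and let $Y_t$ have the law (\ref{EDM}). Then, as
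$t\rightarrow0$, $Y_t^{-t}$ converges in distribution to the Pareto law
$F_0(u)=1-\min(1,u^{-\ell})$, $u>0$. Moreover, for all $u>0$,
\begin{equation}
\lim_{t\rightarrow0}
\left(\frac{L(\theta_0+u^{1/t})}{L(\theta_0)}\right)^t=\min(1,u^{-\ell}).
\label{LT}
\end{equation}
\end{proposition}

\begin{proof}
Fix $u>1$ and put $x=u^{-1/t}$, so that $-t\log x=\log u$ and $x\rightarrow0$
as $t\rightarrow0$. An equivalence of positive functions at zero can be
integrated over $(0,x)$, so $\int_0^xG(y)dy\sim\ell x(1-\log x)$. Therefore
\begin{equation}
tG(x)\rightarrow\ell\log u\qquad\text{and}\qquad
\frac tx\int_0^xG(y)dy\rightarrow\ell\log u.  \label{TWO}
\end{equation}

Write $\mu_t$ as the law of $A+B$, where $A$ and $B$ are independent and their
L\'{e}vy measures are the restrictions of $t\nu$ to $(0,x]$ and to
$(x,\infty)$. The r.v.\ $B$ is a sum of a Poisson$(tG(x))$ number of terms,
each larger than $x$. Hence $A+B\leq x$ iff $B=0$ and $A\leq x$, and
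\begin{equation}
\mu_t([0,x])=e^{-tG(x)}P(A\leq x).  \label{FAC}
\end{equation}
By Markov's inequality, Fubini's theorem and (\ref{TWO}),
\begin{equation}
P(A>x)\leq\frac tx\int_{(0,x]}y\,\nu(dy)
=\frac tx\int_0^xG(y)dy-tG(x)\rightarrow0.  \label{MAR}
\end{equation}
Thus $\mu_t([0,x])\rightarrow u^{-\ell}$. The density in (\ref{EDM}) tends to
$1$ uniformly on $[0,x]$, so
\begin{equation*}
P(Y_t^{-t}\geq u)=P(Y_t\leq x)\rightarrow u^{-\ell}.
\end{equation*}
Since $u^{-\ell}\uparrow1$ as $u\downarrow1$, monotonicity gives
$P(Y_t^{-t}\geq u)\rightarrow1$ for $u\leq1$. This proves the convergence in
distribution.

For (\ref{LT}), let $Z$ be exponential with mean $1$ and independent of $Y_t$.
Since $Z^t\rightarrow1$, Slutsky's lemma gives, for every $u>0$,
\begin{equation*}
\left(\frac{L(\theta_0+u^{1/t})}{L(\theta_0)}\right)^t
=E\big(e^{-u^{1/t}Y_t}\big)=P(Z^tY_t^{-t}>u)\rightarrow1-F_0(u),
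\end{equation*}
as required.
\end{proof}

\medskip

The proof also measures the accuracy of the Pareto approximation.

\begin{remark}
Neither (\ref{FAC}) nor the inequality in (\ref{MAR}) uses the hypothesis on
$G$ or the choice of $x$. Put $m(x)=x^{-1}\int_{(0,x]}y\,\nu(dy)$. Then, for
any $\mu$ of type $1$ and all $t,x>0$,
\begin{equation}
(1-t\,m(x))\,e^{-tG(x)}\leq\mu_t([0,x])\leq e^{-tG(x)}.  \label{ERR}
\end{equation}
\end{remark}

\section{Examples}

We apply (\ref{ERR}) to the three models of Bar-Lev and Letac (2010, Section
3), all of which have $\ell=1$. Throughout, $\theta_0=0$, $u\geq1$ and
$x=u^{-1/t}\leq1$. In each case the approximation of $P(Y_t^{-t}\geq u)$ by
$1/u$ has relative error $O(t)$ as $t\rightarrow0$, uniformly in $u\geq1$.

\begin{example}
The gamma model and the Bessel model have $\nu(dy)=h(y)dy/y$, with
\begin{equation*}
h(y)=e^{-y}\qquad\text{and}\qquad
h(y)=\frac1\pi\int_0^1\frac{e^{-2yw}}{\sqrt{w(1-w)}}\,dw
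\end{equation*}
respectively. In both cases $1-y\leq h(y)\leq1$. Hence $m(x)\leq1$ and
$G(1)-1\leq G(x)+\log x\leq G(1)$, which gives
\begin{equation*}
(1-t)\,e^{-tG(1)}\leq u\,P(Y_t^{-t}\geq u)\leq e^{t(1-G(1))}.
\end{equation*}
\end{example}

\begin{example}
Let $\mu$ be the law of $\sum_{n\geq1}X_n/n$, for independent Poisson r.v.'s
$X_n$ with means $1/n$, so that $\nu=\sum_{n\geq1}n^{-1}\delta_{1/n}$. Here
$G(x)=\sum_{n<1/x}n^{-1}$ lies between $-\log x$ and $1-\log x$, and
$m(x)=x^{-1}\sum_{n\geq1/x}n^{-2}\leq2$. Hence
\begin{equation*}
(1-2t)\,e^{-t}\leq u\,P(Y_t^{-t}\geq u)\leq1.
\end{equation*}
\end{example}

\end{document}
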